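\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{A Simple Proof of Near-Optimal Explainable $k$-Means\\ for All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explainable if it is produced by a decision tree with $k$ leaves and axis-parallel cuts. Charikar and Hu (SODA 2022) proved that every $k$-means clustering in $d$ dimensions can be made explainable in polynomial time, with the cost growing by a factor of $O(d^4k^{1-2/d}(\log k)^8(\log\log k)^3)$.

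We give a short and elementary proof of their theorem. The main observation is that the points which a typical cut sends far from their centroids occupy only a few small cubes, so later cuts can avoid them. The proof also gives a better bound, $O(d^4k^{1-2/d})$ for $d\ge3$. In the plane, a variant gives $O(1)$ in place of the known $O(\log k\log\log k)$. In every fixed dimension these bounds are optimal up to a constant factor.
\end{abstract}

\section{Introduction}

The clusters of an optimal $k$-means solution are Voronoi cells, and membership in a cell may depend on all features of a point at once. Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR20} proposed a more readable alternative. They call a clustering \emph{explainable} if it is given by a decision tree with $k$ leaves in which each internal node compares one coordinate with a threshold. Its \emph{competitive ratio} is its cost divided by the optimal cost of an unrestricted $k$-clustering.

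For $k$-means, the ratio $O(k^2)$ of \cite{DFMR20} was lowered to $k\,\mathrm{polylog}(k)$ in \cite{MS21,GJPS21,EMN22} and then to $O(k\log\log k)$ in \cite{GPSY23}. In high dimensions there is a lower bound of $\Omega(k)$ \cite{GJPS21,EMN22}. Charikar and Hu \cite{CH22} showed that low dimensions allow much less. Their main theorem \cite[Theorem 4.1]{CH22} is a polynomial-time algorithm that, for all $k,d\ge2$, makes any clustering explainable, keeps its centroids, and multiplies its cost by at most
\begin{equation}
\label{eq:CH}
O\big(k^{1-2/d}(\log k)^8(\log\log_2(2k))^3d^4\big).
\end{equation}

\paragraph{Our results.}
We give a simpler proof of this theorem (Theorem~\ref{thm:main}). The algorithm is deterministic, and its analysis uses only averaging, geometric series, and a covering property of intervals. It replaces \eqref{eq:CH} by $O(d^4k^{1-2/d})$ for $d\ge3$ and by $O((\log k)^3)$ for $d=2$. The bound $k^{1-2/d}\,\mathrm{polylog}(k)$ for all dimensions follows as in \cite{CH22} (Corollary~\ref{cor:main}).

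Charikar and Hu also prove a separate bound of $O(\log k\log\log k)$ for $d=2$. A variant of our algorithm improves it to $O(1)$ (Theorem~\ref{thm:2d}). Their lower bound, which we do not reprove, is $\Omega(k^{1-2/d}/d)$ when $k\ge(3d)^d$ \cite[proof of Theorem 5.1]{CH22}. The worst-case ratio is therefore $\Theta(k^{1-2/d})$ for each fixed $d\ge2$. To our knowledge, this was previously known only up to logarithmic factors.

\paragraph{Technical overview.}
In this informal sketch we ignore factors depending on $d$. Suppose the centroids have diameter $L$, and cut their bounding box at a random place in the middle of its longest side. A point at distance $r$ from its centroid is separated from it with probability about $r/L$. It then moves to a backup centroid, say at distance $q$. The difficulty is that it may be separated again and again. The proof in \cite{CH22} follows each point through up to three re-assignments. It maintains a type, a color, a scale and a potential for every point, and balances the tree by Seymour's method \cite{Sey95}.

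We need to understand only the first re-assignment. Lay down a grid with cells slightly smaller than $q$. At most about $N=\min\{k,(L/q)^d\}$ cells contain centroids. Mark the leftmost and the rightmost centroid of each. If the backup is as far as $q$, then a mark in the cell of the old centroid lies within $r$ of the cut. A typical cut has only $s\approx Nr/L$ marks this close. So all separated points with parameters $r$ and $q$, together with their backups, lie in $s$ cubes of side $O(q)$. Later cuts can avoid these cubes until the diameter $L'$ falls to about $sq$. From then on we pay $L'^2$ for a second separation, which costs $\sum_{L'}(q/L')L'^2=O(sq^2)$ in expectation. The first cut is thus responsible for an expected cost of
\[
\frac rL\cdot sq^2\;\approx\; r^2\cdot(q/L)^2\min\{k,(L/q)^d\}\;\le\; r^2k^{1-2/d}.
\]
A second observation removes the need to balance the tree. Until a point is separated, $q$ can only grow while $L$ shrinks geometrically. So the point meets each scale of $q/L$ only a bounded number of times.

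\paragraph{Related work.}
The closest work is \cite{CH22}, and we keep several of its ideas. These are cutting the longest side outside a forbidden region, moving a point to the nearest centroid beyond it, and noting that it then stays near the boundary (Lemma~\ref{lm:boundary}). That paper also limits the number of \emph{centroids} near a cut, in order to protect them later. Counting grid cells of side $q$ instead is what shortens the proof. Our planar Lemma~\ref{lm:2d-forbidden} is a version of their volume argument \cite[Lemma 3.6]{CH22}, with triangles in place of boxes. Our upper bounds assume no result of \cite{CH22}.

Choosing the cut that separates the fewest points, and charging each of them the diameter, goes back to \cite{DFMR20}; we use a weighted form of that rule. Laber and Murtinho \cite{LM21} gave earlier dimension-dependent bounds. Esfandiari, Mirrokni, and Narayanan \cite{EMN22} analyzed random cuts one point at a time and obtained a constant ratio for $k$-medians in fixed dimension. The tight dependence on $k$ for $k$-medians is determined in \cite{GPSY23}.

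\paragraph{Paper organization.}
Section~\ref{sec:preli} describes the algorithm, leaving open a choice of penalties. Section~\ref{sec:2d} makes this choice for the plane, and Section~\ref{sec:d} makes it for all $d\ge2$. Appendix~\ref{sec:helper} proves two small claims. The proof of the main theorem does not use Section~\ref{sec:2d}.

\section{Preliminaries}
\label{sec:preli}

We write $x(j)$ for coordinate $j$ of $x\in\bR^d$, $\|x\|$ for the $\ell_\infty$-norm, $|W|$ for the measure of $W\subseteq\bR$, and $\#E$ for the size of a finite set. A \emph{cut} $(j,\theta)$ sends $x$ left if $x(j)\le\theta$ and right otherwise. A \emph{decision tree} is a binary tree with a cut at each internal node.

A \emph{$k$-clustering} $\cC$ of $n$ data points consists of $k$ centroids and an assignment of points to centroids. Its cost, $\cost(\cC)$, is the sum of the squared Euclidean distances from the points to their centroids. It is \emph{$k$-explainable} with respect to a decision tree if the tree has at most $k$ leaves and points reaching the same leaf have the same centroid.

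Fix an input clustering $\cC$. Let $\rho_x$ be the $\ell_\infty$ distance from a data point $x$ to its centroid in $\cC$, so that $\sum_x\rho_x^2\le\cost(\cC)$. From now on, distances are measured in $\ell_\infty$.

\subsection{Subproblem}

We build the tree from the root down. Let $Y_v$ be the set of centroids reaching a node $v$, and let $L_v$ be its diameter. If $L_v=0$, then $v$ is a leaf. The output clustering $\cC'$ assigns each point $x$ to the centroid $\delta_x$ of its leaf.

If $L_v>0$, choose a coordinate $j_v$ in which $Y_v$ spans an interval of length $L_v$, and let $J_v$ be the closed middle half of that interval. The cut at $v$ will be $(j_v,\theta_v)$ with $\theta_v\in J_v$. Both children receive centroids, so $\cC'$ is $k$-explainable and uses the centroids of $\cC$. Moreover,
\begin{equation}
\label{eq:shrink}
L_w\le\tfrac34L_v\quad\text{whenever $w$ is a proper descendant of $v$ with $j_w=j_v$.}
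\end{equation}

As it descends, each point $x$ carries a \emph{current centroid} $y_x$ and a \emph{radius} $r_x\ge\|x-y_x\|$. At the root these are its centroid in $\cC$ and $\rho_x$. The point is \emph{active} at a node $v$ on its path if $r_x<L_v/8$. Radii will never decrease, so an inactive point stays inactive, and we stop updating it. Each cut will send an active point and its updated centroid to the same child. Since $\delta_x\in Y_v$ for every $v$ on the path of $x$, we get
\begin{equation}
\label{eq:final}
\|x-\delta_x\|\le\tfrac98L_v\ \text{ if $x$ is active at $v$},\qquad
\|x-\delta_x\|\le9r_x\ \text{ for the final radius $r_x$}.
\end{equation}
Both follow from $\|x-\delta_x\|\le r_x+L_v$, applied in the second case at the first node where $x$ is inactive.

\subsection{Making a single cut}

Fix an internal node $v$ and write $j=j_v$. An active point $x$ is \emph{exposed} if some threshold in $J_v$ separates it from $y_x$. For an exposed point, let $\sigma_x=\pm1$ be the sign of $x(j)-y_x(j)$, and call $z\in Y_v$ a \emph{candidate} if
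\[
\sigma_x\big(z(j)-y_x(j)\big)\ge r_x.
\]
The extreme centroid in direction $\sigma_x$ is a candidate, because it lies $L_v/4>r_x$ beyond $J_v$. The \emph{backup} of $x$ is a candidate nearest to $y_x$, and $q_x$ is its distance from $y_x$. Thus $0<r_x\le q_x\le L_v$.

\paragraph{Forbidding.}
Each exposed point gets a \emph{penalty} $\pi_x\in[0,\infty]$, to be specified later. It is \emph{protected} if $\pi_x=\infty$. The \emph{forbidden region} $F_v$ consists of the thresholds in $J_v$ that separate some protected point $x$ from $y_x$.

\paragraph{Cutting.}
Choose $\theta_v\in J_v$ to minimize the total penalty of the exposed points that it separates from their current centroids. Only $O(n+k)$ thresholds have to be compared. We say that the separated points are \emph{displaced} at $v$ and \emph{incur} their penalties. A point is \emph{fresh} at $v$ if it was not displaced at an earlier node; in that case $r_x=\rho_x$.

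\paragraph{Updating.}
A displaced point $x$ takes its backup as its current centroid and $2q_x$ as its radius. The backup is on the same side of the cut as $x$, and within $r_x+q_x\le2q_x$ of $x$, as required.

\medskip
The next three lemmas hold for every choice of penalties. Define the \emph{tax} of $x$ at $v$ to be $4r_x\pi_x/L_v$ if $x$ is exposed and unprotected at $v$, and zero otherwise.

\begin{lemma}
\label{lm:cutting}
If $|F_v|\le L_v/4$, then no protected point is displaced at $v$, and the total penalty incurred at $v$ is at most the total tax at $v$.
\end{lemma}
\begin{proof}
The set $J_v\setminus F_v$ has measure at least $L_v/4$. A uniformly random threshold from it displaces no protected point, and displaces any other exposed point $x$ with probability at most $4r_x/L_v$. The minimizer $\theta_v$ does at least as well as the average.
\end{proof}

\begin{lemma}
\label{lm:monotone}
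Suppose $x$ is fresh and exposed both at $v$ and at a later node $w$, with $j_w=j_v$. Then $q_x$ is at least as large at $w$ as at $v$.
\end{lemma}
\begin{proof}
The values $y_x,r_x,\sigma_x$ are the same at both nodes, and $Y_w\subseteq Y_v$.
\end{proof}

\begin{lemma}
\label{lm:boundary}
Suppose $x$ is displaced at $v$, is sent right, and is active at a later node $w$. Let $j=j_v$. Then at $w$, both $x(j)$ and $y_x(j)$ are less than $\min_{y\in Y_w}y(j)+2r_x$. In particular, if $j_w=j$, then every threshold in $J_w$ sends both $x$ and $y_x$ left. The mirror statement holds if $x$ is sent left at $v$.
\end{lemma}
\begin{proof}
The old centroid of $x$ went left at $v$, and radii do not decrease. Hence $x(j)\le\theta_v+r_x$ and $y_x(j)\le\theta_v+2r_x$ at $w$. Every $y\in Y_w$ has $y(j)>\theta_v$, and $2r_x<L_w/4$. The mirror case is symmetric.
\end{proof}

\section{Explainable $k$-means in the plane}
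\label{sec:2d}

\begin{theorem}
\label{thm:2d}
For $d=2$, a deterministic polynomial-time algorithm turns any $k$-clustering $\cC$ into a $k$-explainable clustering $\cC'$ with the same centroids and $\cost(\cC')\le O(1)\cdot\cost(\cC)$.
\end{theorem}

\subsection{Forbidding}

At a node $v$, give each exposed point the penalty
\[
\pi_x=\begin{cases}
q_x^2&\text{if $x$ is fresh and }q_x^2\le512\,r_xL_v,\\
0&\text{if $x$ is not fresh and }q_x\le512\,r_x,\\
\infty&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lm:2d-forbidden}
Every internal node $v$ has $|F_v|\le L_v/4$.
\end{lemma}
\begin{proof}
Write $j=j_v$ and $L=L_v$. Divide the protected points into four classes, according to $\sigma_x$ and to whether $x$ is fresh. We show that each class forbids measure at most $L/16$. By symmetry, take a class with $\sigma_x=1$. The thresholds forbidden by $x$ lie in $[y_x(j),y_x(j)+r_x]$. By Claim~\ref{claim:cover}, it suffices to show $\sum_{x\in U}r_x\le L/32$ for each subset $U$ of the class whose intervals are pairwise disjoint.

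For $x\in U$, consider the triangle
\[
\Delta_x=\{p\in\bR^2:\ \|p-y_x\|=p(j)-y_x(j)<q_x/2\}.
\]
These triangles are disjoint. Indeed, if the interval of $x$ precedes that of $x'$, then $y_{x'}$ is a candidate for $x$, so $\|y_x-y_{x'}\|\ge q_x$. A common point $p$ would satisfy $\|p-y_{x'}\|\le\|p-y_x\|<q_x/2$, which is impossible. Since $q_x\le L$, all the triangles lie in one axis-parallel square of side $2L$.

If the class is fresh, then $\Delta_x$ has area $q_x^2/4>128r_xL$. The square has area $4L^2$, so $\sum_{x\in U}r_x\le L/32$.

Otherwise, Lemma~\ref{lm:boundary} shows that each $x\in U$, being exposed, was displaced in the other coordinate. It also shows that $y_x$ is within $2r_x$ of one of the two lines bounding $Y_v$ in that coordinate. The triangle $\Delta_x$ meets this line in a segment of length at least $q_x/2-2r_x>128r_x$. The two lines have total length at most $4L$ inside the square, so again $\sum_{x\in U}r_x\le L/32$.
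\end{proof}

\subsection{Building a decision tree}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
Run the algorithm of Section~\ref{sec:preli} with these penalties, which takes polynomial time. Let $P$ be the total penalty incurred.

A point $x$ pays a nonzero tax only while it is fresh. This tax is $4\rho_xq_x^2/L_v\le2^{11}\rho_x^2$. By \eqref{eq:shrink} and Lemma~\ref{lm:monotone}, its successive nonzero taxes in one coordinate grow by a factor of at least $4/3$, so they sum to at most $2^{13}\rho_x^2$. Lemmas~\ref{lm:cutting} and~\ref{lm:2d-forbidden} now give $P\le2^{14}\sum_x\rho_x^2$.

By Lemma~\ref{lm:boundary}, a point is displaced at most once in each coordinate. If its first displacement incurs penalty $q^2$, its radius becomes $2q$. It is unprotected at any second displacement, which therefore multiplies the radius by at most $1024$. By \eqref{eq:final},
\[
\cost(\cC')\le2\sum_x\|x-\delta_x\|^2\le162\Big(\sum_x\rho_x^2+2^{22}P\Big)\le O(1)\cdot\cost(\cC).\qedhere
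\]
\end{proof}

\section{Explainable $k$-means in $d\ge2$ dimensions}
\label{sec:d}

\begin{theorem}
\label{thm:main}
Let $k,d\ge2$. Given a $k$-clustering $\cC$ of $n$ points in $\bR^d$, a deterministic polynomial-time algorithm computes a decision tree and a clustering $\cC'$ that is $k$-explainable with respect to it, has the same centroids as $\cC$, and satisfies
\[
\cost(\cC')\le\begin{cases}
O(d^4k^{1-2/d})\cdot\cost(\cC)&\text{if }d\ge3,\\
O((\log k)^3)\cdot\cost(\cC)&\text{if }d=2.
\end{cases}
\]
In particular, the bound \eqref{eq:CH} holds for all $k,d\ge2$.
\end{theorem}

A $k$-clustering of cost within a constant factor of optimal can be found in polynomial time \cite{KMNPSW04,ANSW17}. Using it as $\cC$ turns these bounds into competitive ratios.

\begin{corollary}
\label{cor:main}
For all $k,d\ge2$, a $k$-explainable clustering with competitive ratio $O(k^{1-2/d}(\log k)^4)$ can be found in polynomial time.
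\end{corollary}
\begin{proof}
If $d\le\log k$, apply Theorem~\ref{thm:main}. Otherwise $k^{2/d}=O(1)$, and we apply the polynomial-time algorithm of \cite{EMN22}, whose ratio is $O(k\log k)$ in every dimension.
\end{proof}

For the rest of the section, fix $K\ge1$ and positive weights $\eps_1,\eps_2,\ldots$ with
\begin{equation}
\label{eq:weights}
\sum_{i\ge1}\eps_i\le1\qquad\text{and}\qquad4^{-i}\min\{k,2^{id}\}\le K\eps_i^3\quad\text{for all }i\ge1.
\end{equation}
By Claim~\ref{claim:weights}, we can take $K=O(k^{1-2/d})$ for $d\ge3$ and $K=O((\log k)^3)$ for $d=2$. We will show that $\cost(\cC')\le O(d^4K)\cdot\cost(\cC)$.

\subsection{Marking}

Fix an internal node $v$, write $j=j_v$, and enclose $Y_v$ in a cube of side $L_v$. For $i\ge1$, partition this cube into $2^{id}$ cubical cells of side $2^{-i}L_v$. In every cell that contains centroids, mark one with the smallest and one with the largest $j$-th coordinate. By \eqref{eq:weights}, the set $E_i$ of these marks satisfies
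\begin{equation}
\label{eq:marks}
4^{-i}\,\#E_i\le2K\eps_i^3.
\end{equation}

Let $x$ be fresh and exposed at $v$. Its \emph{level} is the integer $i\ge1$ with $2^{-i}<q_x/L_v\le2^{1-i}$. Define its cell size and its \emph{budget} by
\[
h_x=2^{-i}L_v,\qquad b_x=128K\eps_i\rho_xL_v.
\]
Its \emph{anchor} $e_x\in E_i$ is the mark, in the cell of $y_x$, that is extreme in direction $\sigma_x$. We have $\|e_x-y_x\|\le h_x<q_x$, so the anchor is not a candidate. Therefore
\begin{equation}
\label{eq:anchor}
0\le\sigma_x\big(e_x(j)-y_x(j)\big)<\rho_x.
\end{equation}
Since $\rho_x\le q_x\le2h_x$, we also have that
\begin{equation}
\label{eq:near}
\text{$x$ and its backup are both within $3h_x$ of $e_x$.}
\end{equation}
Finally, we count the marks that are close to $y_x$ in coordinate $j$:
\[
I_x=[\,y_x(j)-2\rho_x,\ y_x(j)+2\rho_x\,],\qquad s_x=\#\{e\in E_i:e(j)\in I_x\}.
\]
By \eqref{eq:anchor}, $s_x\ge1$. These quantities are recomputed at each node where $x$ is fresh and exposed. When $x$ is first displaced, we freeze its level and $h_x,b_x,e_x,I_x,s_x$.

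\subsection{Forbidding}

At a node $v$, give each exposed point the penalty
\[
\pi_x=\begin{cases}
2^{13}d^2b_x&\text{if $x$ is fresh, has level $i$, and }s_xh_x^2\le\eps_ib_x,\\
L_v^2&\text{if $x$ has been displaced exactly once and }h_xL_v\le96\,d\,b_x,\\
0&\text{if $x$ has been displaced at least twice,}\\
\infty&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lm:forbidden}
Every internal node $w$ has $|F_w|\le L_w/4$.
\end{lemma}
\begin{proof}
We use induction from the root. By Lemma~\ref{lm:cutting}, no protected point was displaced above $w$. So the frozen values of each point displaced above $w$ satisfy
\begin{equation}
\label{eq:frozen}
s_xh_x^2\le\eps_ib_x,\quad\text{where $i$ is the level of $x$.}
\end{equation}
We show that each of the two kinds of protected points forbids measure at most $L_w/8$.

\emph{Fresh points.}
Let $x$ be a fresh protected point of level $i$. The thresholds it forbids lie in $I_x$, and the condition $s_xh_x^2>\eps_ib_x$ reads
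\[
|I_x|=4\rho_x<\frac{4^{-i}s_x}{32K\eps_i^2}\,L_w.
\]
For any set of such points with pairwise disjoint intervals, the numbers $s_x$ sum to at most $\#E_i$. By \eqref{eq:marks}, their intervals have total length at most $\eps_iL_w/16$. By Claim~\ref{claim:cover}, the fresh points of level $i$ forbid measure at most $\eps_iL_w/8$. Now sum over $i$.

\emph{Points displaced exactly once.}
Label each proper ancestor of $w$ by the coordinate of its cut and the side on which $w$ lies. Suppose a point active at $w$ was displaced at $v$. By Lemma~\ref{lm:boundary}, every cut in coordinate $j_v$ strictly between $v$ and $w$ sends it to the opposite side from the one it took at $v$. So $v$ is the last proper ancestor of $w$ with its label, and there are at most $2d$ possibilities for $v$.

Fix such a $v$ and a level $i$. Let $G$ be the set of points protected at $w$ that were displaced at $v$ with level $i$, and suppose $G\ne\emptyset$. All of them have the same cell size $h$. Choose $x^*\in G$ with the largest $\rho_{x^*}$.

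For each $x\in G$, both $\theta_v$ and $e_x(j_v)$ lie at most $\rho_x$ beyond the original centroid of $x$ in direction $\sigma_x$; for the anchor this is \eqref{eq:anchor}. Hence $|e_x(j_v)-\theta_v|\le\rho_{x^*}$. The midpoint of $I_{x^*}$ is also within $\rho_{x^*}$ of $\theta_v$, so $e_x(j_v)\in I_{x^*}$. Thus the points of $G$ have at most $s_{x^*}$ distinct anchors.

By \eqref{eq:near}, every threshold that $G$ forbids at $w$ is within $3h$ of coordinate $j_w$ of one of these anchors. These thresholds have measure at most
\[
6h\,s_{x^*}\le\frac{6\eps_ib_{x^*}}{h}<\frac{\eps_iL_w}{16d},
\]
where we used \eqref{eq:frozen} and then the fact that $x^*$ is protected at $w$. Summing over $i$ and the $2d$ choices of $v$ gives at most $L_w/8$.
\end{proof}

\subsection{Building a decision tree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm of Section~\ref{sec:preli} with these penalties, and let $P$ be the total penalty incurred. By Lemmas~\ref{lm:cutting} and~\ref{lm:forbidden}, $P$ is finite and at most the total tax. We bound the taxes of a single point $x$.

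While $x$ is fresh, its tax at a node where it has level $i$ is at most
\[
\frac{4\rho_x}{L_v}\cdot2^{13}d^2b_x=2^{22}d^2K\eps_i\rho_x^2.
\]
By \eqref{eq:shrink} and Lemma~\ref{lm:monotone}, $q_x/L_v$ grows by a factor of at least $4/3$ between such nodes with the same coordinate. As $(4/3)^3>2$, each level occurs at most three times per coordinate. So these taxes sum to at most $3\cdot2^{22}d^3K\rho_x^2$.

While $x$ has been displaced exactly once, its radius is at most $4h_x$, so its tax at $v$ is at most $16h_xL_v$. It pays this tax only when $L_v\le96db_x/h_x$. By \eqref{eq:shrink}, these values of $L_v$ sum to at most $4\cdot96db_x/h_x$ per coordinate. So these taxes sum to at most $6144d^2b_x$, which is three quarters of the penalty that $x$ incurred at its first displacement.

After a second displacement $x$ pays nothing. Summing over all points gives
\[
P\le3\cdot2^{22}d^3K\sum_x\rho_x^2+\tfrac34P,\qquad\text{so}\qquad P\le O(d^3K)\cdot\cost(\cC).
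\]

Next we bound the cost of $x$ by \eqref{eq:final}.
\begin{itemize}
\item If $x$ is never displaced, then $\|x-\delta_x\|^2\le81\rho_x^2$.
\item If $x$ is displaced exactly once, then $\|x-\delta_x\|^2\le(36h_x)^2\le1296b_x$, by \eqref{eq:frozen} and $s_x\ge1$. This is less than the penalty it incurred.
\item If $x$ is displaced a second time, at $w$, then $\|x-\delta_x\|^2\le2L_w^2$. This is twice the penalty it incurred at $w$.
\end{itemize}
Therefore
\[
\cost(\cC')\le d\sum_x\|x-\delta_x\|^2\le d\Big(81\sum_x\rho_x^2+2P\Big)\le O(d^4K)\cdot\cost(\cC).
\]

It remains to check the running time. There are fewer than $k$ internal nodes. At each one, marks are needed only for the at most $n$ levels that occur, and the occupied cells are found by rounding the coordinates of the centroids. Each level is polynomially bounded in the input length, since $q_x/L_v$ is a ratio of two coordinate differences. So all penalties and cuts are computed in polynomial time.
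\end{proof}

\appendix
\section{Helper claims}
\label{sec:helper}

The first claim is a standard covering property of the line.

\begin{claim}
\label{claim:cover}
A finite family of bounded closed intervals with union $W$ has a pairwise disjoint subfamily of total length at least $|W|/2$.
\end{claim}
\begin{proof}
Take a minimal subfamily with union $W$. No member contains another, so we can list them as $I_1,I_2,\ldots$ with both endpoints increasing. If $I_t$ met $I_{t+2}$, then $I_{t+1}$ would be redundant. So the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two families has total length at least $|W|/2$.
\end{proof}

\begin{claim}
\label{claim:weights}
For $k,d\ge2$, condition \eqref{eq:weights} holds with explicit rational weights and an integer $K$, where $K=O(k^{1-2/d})$ if $d\ge3$ and $K=O((\log k)^3)$ if $d=2$.
\end{claim}
\begin{proof}
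Let $\tau=(\log_2k)/d$ and $m=\lceil\tau\rceil$. The quantity $a_i=4^{-i}\min\{k,2^{id}\}$ equals $k^{1-2/d}4^{-(i-\tau)}$ for $i\ge\tau$, and $k^{1-2/d}2^{-(d-2)(\tau-i)}$ for $i\le\tau$. Note that $(4/5)^3>1/2$.

If $d\ge3$, then $a_i\le2k^{1-2/d}2^{-|i-m|}$. Take $\eps_i=\frac19(4/5)^{|i-m|}$ and $K=\lceil2\cdot9^3k^{1-2/d}\rceil$.

If $d=2$, then $a_i\le2^{-\max\{0,i-m\}}$. Take $\eps_i=\frac1{m+4}(4/5)^{\max\{0,i-m\}}$ and $K=(m+4)^3$.
\end{proof}

\end{document}
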